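\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\vu}{\bar u}
\newcommand{\vv}{\bar v}
\newcommand{\vw}{\bar w}
\newcommand{\vx}{\bar x}
\newcommand{\vy}{\bar y}
\newcommand{\vz}{\bar z}
\newcommand{\twoup}[2]{2^{\uparrow #1}(#2)}
\newcommand{\FL}[2]{\mathrm{FL}^{(#1)}_{#2}}

\title{Separateness of Variables \\ --- \\ Short Proofs of Decidability and Succinctness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
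\maketitle

\begin{abstract}
Voigt used separateness of variables to define nine decidable extensions of classical first-order fragments. His main result says that they have the expressive power of the originals and that several of them are far more succinct. We give a shorter proof and correct one clause. All translations rest on one identity, and all succinctness gaps come from deleting one tree from a forest. The argument also raises the gaps for the separated Ackermann, G\"odel--Kalm\'ar--Sch\"utte, and two-variable fragments to non-elementary ones. The clause that needs correction concerns the separated G\"odel--Kalm\'ar--Sch\"utte fragment. We show that this fragment is strictly more expressive than its original, but can be translated into it with auxiliary unary predicates. It therefore still has the finite model property and is decidable.
\end{abstract}

\section{Introduction}

The classical decision problem asks which syntactic classes of first-order sentences have a decidable satisfiability problem~\cite{BGG}. Well-known examples are the Bernays--Sch\"onfinkel--Ramsey (BSR), Ackermann (AF), G\"odel--Kalm\'ar--Sch\"utte (GKS), guarded (GF), loosely guarded (LGF), guarded-negation (GNFO), two-variable (FO$^2$), and fluted (FL) fragments. Each of them can be enlarged by means of the following notion.

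\begin{definition}[Separateness, \cite{SVW, V19}]
Two disjoint sets of variables are \emph{separated} in a formula if no atom of that formula contains a variable from each set.
\end{definition}

Sturm, Voigt, and Weidenbach~\cite{SVW} introduced the \emph{separated fragment} SF, an extension of BSR. Voigt~\cite{V17b, Vthesis, V19} added a separated version of each of the eight fragments above, named by prefixing an S. The definitions are recalled in later sections. The main result of~\cite{V19} has two parts, one on expressiveness and one on succinctness. We prove them in the following form, where $\twoup{0}{m} := m$ and $\twoup{k+1}{m} := 2^{\twoup{k}{m}}$.

\begin{theorem}[Expressiveness]\label{thm:expr}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item There are effective equivalence-preserving translations of sentences from SF and SBSR into BSR, from SAF into AF, from SGF into GF, from SLGF into LGF, from SGNFO into GNFO, from SFO$^k$ into FO$^k$ for every $k \geq 1$, and from SFL into FL.
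\item An SF or SBSR sentence of length $L$ with prefix $\exists\vz\,\forall\vx_1\exists\vy_1\ldots\forall\vx_n\exists\vy_n$, $n \geq 1$, has a BSR equivalent of length at most $\twoup{n}{5L}$.
\item From an SGKS sentence $\varphi$ one can compute a GKS sentence with auxiliary unary predicates such that the reducts of its models are exactly the models of $\varphi$. No auxiliary predicates are needed if paired universal variables always share a quantifier block. In general they cannot be avoided.
\end{enumerate}
Hence all nine separated fragments (taking $k=2$) have the finite model property and a decidable satisfiability problem.
\end{theorem}

Part~(c) departs from Theorem~6.6 of~\cite{V19}, according to which every SGKS sentence is equivalent to a GKS sentence. That statement is false: Proposition~\ref{prop:counter} gives a counterexample with three variables.

\begin{theorem}[Succinctness]\label{thm:succ}
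For all $m,n \geq 1$ there are two satisfiable sentences:
\begin{itemize}
\item $\varphi_{m,n}$, which has $n$ $\forall\exists$ alternations and a vocabulary independent of $n$, and which can be written with length $O(m+n)$ in each of SF, SGF, SGNFO, and SFO$^2$;
\item $\varphi'_{m,n}$, which has length $O(n(m+n))$ and belongs to SAF, hence to SGKS.
\end{itemize}
For every relational sentence $\psi$ that is equivalent to one of them, even just over finite structures, the following holds.
\begin{enumerate}[label=(\alph*)]
\item If $\psi$ is in BSR, it has at least $2\cdot\twoup{n}{m}$ leading existential quantifiers.
\item If $\psi$ is in Gaifman normal form, its length is at least $2\cdot\twoup{n}{m}$.
\item If $\psi$ is in AF, GKS, GF, LGF, GNFO, or FO$^2$, its length is at least $\frac14\cdot\twoup{n-1}{m}$.
\end{enumerate}
\end{theorem}

Table~\ref{tab:gaps} shows how to recover each of the seven gaps in~\cite{V19}. With $m=n$ all seven become non-elementary. For the Ackermann fragment, the question of a non-elementary gap was raised in~\cite{V17b}.

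\begin{table}[ht]
\caption{The succinctness gaps of~\cite{V19} and the instances of Theorem~\ref{thm:succ} that imply them.}
\label{tab:gaps}
\smallskip\centering\small
\begin{tabular}{lllll}
From & Into & Lower bound in~\cite{V19} & Stated there as & Instance \\ \hline
SF, SBSR & BSR & $\sum_{k=1}^n \twoup{k}{n}$ & Theorem 3.8 & (a), $m=n$ \\
SF, SBSR & Gaifman form & $\twoup{n}{1}$, fixed vocabulary & Proposition 3.12 & (b), $m=1$ \\
SAF & AF & super-polynomial, conditional & Proposition 5.12 & (c), $n=2$ \\
SGKS & GKS & exponential & Theorem 6.8 & (c), $n=2$ \\
SGF & LGF & $(n-1)$-fold exponential & Theorem 7.5 & (c), $m=4n$ \\
SGNFO & GNFO & $(n-1)$-fold exponential & Theorem 8.6 & (c), $m=4n$ \\
SFO$^2$ & FO$^2$ & exponential & Theorem 9.5 & (c), $n=2$
\end{tabular}
\end{table}

Several of the ideas below are old. Like Voigt's translations, ours move quantifiers inwards, a method that goes back to Behmann~\cite{Behmann}. Voigt~\cite{V17a, V19} obtained lower bounds from a sentence that demands a twin for every iterated set and fails once an element is deleted. Dawar, Grohe, Kreutzer, and Schweikardt~\cite{DGKS} compared large trees by short formulas and deleted a tree from a forest; our proof of Theorem~\ref{thm:succ}(b) is their argument. Similar comparisons of trees occur in two-dimensional modal logic~\cite{GJL, HV}. Uezato and Nakamura~\cite{UN} derive exponential gaps for three-variable logic by bounding how many modifications of a structure a single operator can detect, which is close in spirit to our Lemma~\ref{lem:delete}.

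\medskip\noindent
Compared with the proofs in~\cite{V19}, the simplifications are these.
\begin{enumerate}[label=(\arabic*)]
\item One structure and one counting lemma give the lower bounds for all the decidable target fragments in Table~\ref{tab:gaps}. They replace a game argument for BSR, a complexity hypothesis for AF, an analysis of disjunctive normal forms for GKS, a case analysis on Scott normal forms for FO$^2$, and, for LGF and GNFO, a normal form with seven conditions whose construction relies on~\cite{Vthesis}.
\item Each translation applies Lemma~\ref{lem:shift} and maintains one invariant. In particular, the four prefix fragments share a one-line invariant, in place of the lists of conditions in Lemmas~4.4 and~5.4 of~\cite{V19}.
\item A short equivalence of linear size, (\ref{eq:switch}) below, replaces the enumeration of atomic types in Lemma~5.6 of~\cite{V19}.
\end{enumerate}

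\section{Preliminaries}

\subsubsection*{Syntax}

Formulas are relational unless we say otherwise, and $\rightarrow$, $\leftrightarrow$ are abbreviations. The \emph{length} of a formula is its number of symbols, ignoring punctuation. Passing to negation normal form at most doubles it. An \emph{existential formula} is one in negation normal form without $\forall$. We treat tuples of variables as sets. Sentences to be translated bind every variable only once, except in Section~\ref{sec:finvar}.

We admit $\top$ and $\bot$ in $\wedge$-$\vee$-combinations. They can be removed from our final results by Boolean simplification. Here $\gamma\wedge\top$ and $\gamma\rightarrow\bot$, with a guard $\gamma$, become $\gamma\wedge\gamma$ and $\gamma\rightarrow\neg\gamma$. A sentence that collapses to a constant is replaced with a trivially valid or unsatisfiable one.

\subsubsection*{Semantics}

We write $\equiv$ for equivalence. A fragment has the \emph{finite model property} if each of its satisfiable sentences has a finite model. Satisfiability is then decided by searching for a finite model and for a refutation in parallel. The following facts about the original fragments are needed only to deduce the last sentence of Theorem~\ref{thm:expr} from parts~(a) and~(c).

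\begin{proposition}
The finite model property holds for BSR, AF, and GKS~\cite{BGG}, for GF~\cite{Graedel}, LGF~\cite{Hodkinson}, and GNFO~\cite{BCS}, for FO$^2$~\cite{Mortimer}, and for FL~\cite{PST}.
\end{proposition}

\subsubsection*{Additional Notation}

Let $[m] := \{1,\ldots,m\}$. Its $k$-fold power set $\cP^k([m])$ has $\twoup{k}{m}$ elements. For positive integers $c,m$, induction on $k$ gives
\[ c\cdot\twoup{k}{m} \leq \twoup{k}{cm} \qquad\text{and}\qquad \textstyle\sum_{i=0}^{k}\twoup{i}{m} \leq 2\cdot\twoup{k}{m}. \]

\subsubsection*{Shifting Quantifiers}

Let $\psi$ be given as an $\wedge$-$\vee$-combination of certain formulas, called its \emph{pieces}. A tuple $\vu$ \emph{captures} the pieces in which one of its variables is free. Let $\Gamma$ be the set of these pieces. For $I\subseteq\Gamma$ we obtain $\psi[I]$ from $\psi$ by replacing the pieces in $I$ with $\top$ and those in $\Gamma\setminus I$ with $\bot$.

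\begin{lemma}\label{lem:shift}
For every formula $\gamma$,
\begin{align*}
\exists\vu.\,\gamma\wedge\psi \;&\equiv\; \bigvee_{I\subseteq\Gamma} \Bigl( \bigl(\exists\vu.\,\gamma\wedge{\textstyle\bigwedge I}\bigr)\wedge\psi[I] \Bigr), \\
\forall\vu.\,\gamma\rightarrow\psi \;&\equiv\; \bigwedge_{I\subseteq\Gamma} \Bigl( \bigl(\forall\vu.\,\gamma\rightarrow{\textstyle\bigvee I}\bigr)\vee\psi[\Gamma\setminus I] \Bigr).
\end{align*}
\end{lemma}
\begin{proof}
As $\psi$ is monotone in its pieces, it is equivalent to $\bigvee_I(\bigwedge I\wedge\psi[I])$ and to $\bigwedge_I(\bigvee I\vee\psi[\Gamma\setminus I])$. Distribute the quantifiers, using that no variable of $\vu$ is free in any $\psi[I]$.
\end{proof}

To \emph{shift} $\vu$ is to apply the lemma from left to right. For an unguarded quantifier we omit $\gamma$, and the quantified formula for $I=\emptyset$ becomes $\top$ or $\bot$. The pieces of the result are the uncaptured old pieces and the displayed quantified formulas, which we call \emph{new}.

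Start with the literals of a formula in negation normal form as pieces, and shift its quantifiers from the inside out. This turns every subformula into an equivalent $\wedge$-$\vee$-combination of pieces, with no additional free variables. For each fragment we only have to see what the new pieces look like.

\section{Separateness and Quantifier Prefixes}

BSR consists of the prenex sentences with prefix $\exists^*\forall^*$ and allows equality. AF and GKS have the prefixes $\exists^*\forall\exists^*$ and $\exists^*\forall\forall\exists^*$ and do not allow equality. See~\cite{BGG} for their history. Their separated versions fit into one definition.

\begin{definition}[SBSR, SAF, SGKS]\label{def:layout}
A \emph{layout} of a prenex sentence is a partition of its variables into classes $Y,W_1,\ldots,W_r$ as follows. The possibly empty class $Y$ contains only existential variables, and the leftmost variable of each $W_j$ is universal. Let $Y_j$ be the set of variables from $Y$ that are quantified to the left of all of $W_j$. Every atom must have its variables in $Y$ or in some $W_j\cup Y_j$.

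A sentence belongs to the following fragments if it has a layout in which the quantifiers of each $W_j$, read from left to right, have the indicated form:
\[ \text{SBSR: } \forall\forall^*, \qquad \text{SAF: } \forall\exists^*, \qquad \text{SGKS: } \forall\exists^* \text{ or } \forall\forall\exists^*. \]
Only SBSR allows equality. In SGKS, two universal variables of the same class are called \emph{paired}.
\end{definition}

This rephrases Definitions~4.1, 5.1, and~6.1 of~\cite{V19}, where the classes $W_j$ appear as $X_j$, as $\{x_j\}\cup U_j$, and as $\{x_j,x'_j\}\cup U_j$. (To recover the $X_j$ from a layout, merge the classes that begin in the same block.) SF consists of the prenex sentences $\exists\vz\,\forall\vx_1\exists\vy_1\ldots\forall\vx_n\exists\vy_n.\,\psi$, with equality, in which $\bigcup_i\vx_i$ and $\bigcup_i\vy_i$ are separated. Taking $W_1 := \bigcup_i\vx_i$ shows that it is contained in SBSR.

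\begin{lemma}\label{lem:prefix}
A sentence with a layout can be effectively brought into the form $\exists\vz.\,\chi$, where $\chi$ is an $\wedge$-$\vee$-combination of literals and quantified formulas in negation normal form. Each of these quantified formulas binds only variables of a single $W_j$, nested in their original order.
\end{lemma}
\begin{proof}
Put the matrix into negation normal form. Within each quantifier block, group the variables by class; this changes no $Y_j$. Shift these groups $\vu$ from right to left. Call a piece a \emph{$j$-piece} if all its variables lie in $W_j\cup Y_j$ and its bound variables lie in $W_j$. The invariant is:
\begin{quote}
\emph{Every piece with a free variable from $W_j$ is a $j$-piece.}
\end{quote}
It holds for literals. If $\vu\subseteq W_j$, the captured pieces are $j$-pieces, and so are the new ones. Let $\vu\subseteq Y$. If a captured piece had a free variable from $W_j$, it would be a $j$-piece, so $\vu$ would meet $Y_j$. But then all of $W_j$ would have been shifted already, and none of its variables could be free. Hence the new pieces have free variables from $Y$ only.

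In the end, every quantifier for $W_j$ stands inside a $j$-piece, so no quantifier for $Y$ is in its scope. The quantifiers for $Y$ can therefore be renamed apart and moved to the front.
\end{proof}

\subsection{Translation of SBSR into BSR}

\begin{proposition}\label{prop:bsr}
Every SBSR sentence is effectively equivalent to a BSR sentence, and the bound in Theorem~\ref{thm:expr}(b) holds.
\end{proposition}
\begin{proof}
For SBSR the formula $\chi$ in Lemma~\ref{lem:prefix} has only universal quantifiers. Renaming them apart and moving them out gives a BSR sentence of the same length.

For the bound, leave the leading existential block in place. Divide the at most $L$ shifts into $n$ rounds, one for each $\forall\vx_k\exists\vy_k$. A piece created for $\vy_k$ has free variables from $Y$ only, and one created for $\vx_k\cap W_j$ is a $j$-piece. So no piece is captured in the round that creates it. Suppose a round starts with $p$ distinct pieces. Each is captured at most once, and each piece present at the end of the round is determined by a subset of them. Thus the round ends with at most $2^p$ distinct pieces. Initially $p\leq L$, so the sizes of the sets $\Gamma$ over all shifts sum to at most $\sum_{i<n}\twoup{i}{L}\leq 2t$, where $t := \twoup{n-1}{L}$.

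A shift turns a formula of length $s$ into $2^{|\Gamma|}$ terms of length at most $2s$, so it multiplies the length by at most $2^{|\Gamma|+2}$. The final length is at most $2L\cdot 2^{2t+2L}\leq 2^{5t}\leq\twoup{n}{5L}$.
\end{proof}

\subsection{Translation of SAF and SGKS}

\begin{lemma}\label{lem:closure}
For every $k$, the formulas with prefix $\exists^*\forall^k\exists^*$, possibly with free variables, are effectively closed under $\exists$, $\wedge$, and $\vee$, up to equivalence.
\end{lemma}
\begin{proof}
Closure under $\exists$ is trivial. Given two such formulas, rename their leading existential quantifiers apart and move them out. For a conjunction, identify the two universal blocks and keep the trailing existential variables apart. For a disjunction, pad and rename so that the disjuncts have the same prefix $\Pi$ of shape $\forall^k\exists^*$, with variables $\vv$. For fresh variables $\vw$ we have
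\begin{equation}\label{eq:switch}
\bigl(\Pi.\,\alpha(\vv)\bigr)\vee\bigl(\Pi.\,\beta(\vv)\bigr) \;\equiv\; \exists\vw\,\Pi.\,\bigl(\alpha(\vw)\wedge\alpha(\vv)\bigr)\vee\bigl(\neg\alpha(\vw)\wedge\beta(\vv)\bigr).
\end{equation}
Indeed, a value for $\vw$ selects the first disjunct on the left if it satisfies $\alpha$, and the second otherwise. Some value satisfies $\alpha$ if the first disjunct is true, and some value falsifies $\alpha$ if it is false.
\end{proof}

\begin{proposition}\label{prop:gks}
Every SAF sentence is effectively equivalent to an AF sentence. Every SGKS sentence has a translation into GKS as described in Theorem~\ref{thm:expr}(c).
\end{proposition}
\begin{proof}
Take the sentence $\exists\vz.\,\chi$ constructed in Lemma~\ref{lem:prefix}. For SAF, every constituent of $\chi$ is an existential formula preceded by at most one universal quantifier, so Lemma~\ref{lem:closure} applies with $k=1$. For SGKS the same argument works with $k=2$ if paired variables share a block, since they are then shifted together.

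Otherwise a constituent may be of the form $\forall x.\bigvee I$, where each member of $I$ is existential or is a formula $\mu(\vz,x)=\forall x'.\,\varepsilon$ with existential $\varepsilon$. Replace each such $\mu$ with $D_\mu(x)$ for a fresh predicate $D_\mu$, and add the conjunct $\forall xx'.\,\neg D_\mu(x)\vee\varepsilon$ directly under $\exists\vz$. This is the device of Scott's normal form~\cite{Scott}. As $\mu$ occurs positively, the new sentence entails the old one. Conversely, a model of the old sentence expands to a model of the new one: fix witnesses for $\vz$ and interpret $D_\mu$ by $\mu$. Now Lemma~\ref{lem:closure} applies with $k=2$.
\end{proof}

These translations look only at the variables of an atom, and change atoms only by renaming variables. So they remain valid with constants, function symbols, and equality, and they introduce none of these. This covers the variants of SBSR and SAF treated in~\cite{V19}, in particular Theorem~5.8 there.

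\subsection{Expressiveness of SGKS}

The argument in~\cite{V19} passes from Lemma~6.4 to a special form in which paired quantifiers are adjacent. This step fails for formulas such as $\forall x.\,(\forall x'.\,\alpha)\vee(\forall x'.\,\beta)$.

\begin{proposition}\label{prop:counter}
The SGKS sentence
\[ \theta := \forall x\exists y\forall x'.\,\bigl(R(y)\wedge\neg P(x,x')\bigr)\vee\bigl(\neg R(y)\wedge\neg Q(x,x')\bigr) \]
is not equivalent to any GKS sentence, even if equality is allowed.
\end{proposition}
\begin{proof}
A layout is given by $Y=\{y\}$ and $W_1=\{x,x'\}$. If $R$ is neither empty nor full, $\theta$ says that no element has both a $P$-successor and a $Q$-successor. Let $\cF$ have three elements $a,b,c$, with $P=\{(a,b)\}$, $Q=\{(a,c)\}$, and $R=\emptyset$. Let $\cA$ be the disjoint union of one isolated point in $R$ and countably infinitely many copies of each two-element substructure of $\cF$. Let $\cB$ be the disjoint union of $\cA$ and $\cF$. Then $\cA\models\theta$ and $\cB\not\models\theta$.

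Suppose $\cA$ satisfies $\exists\vz\,\forall xx'\exists\vy.\,\eta$, with quantifier-free $\eta$ and witnesses $\bar d$ for $\vz$. Given two elements of $\cB$, delete an element of $\cF$ that differs from both. What remains is isomorphic to $\cA$ by a map fixing $\bar d$. It therefore contains witnesses for $\vy$ for the two given elements, and these also work in $\cB$. So $\cB$ satisfies every GKS sentence that $\cA$ does.
\end{proof}

\section{Separateness and Guards}

\subsection{Guarded Quantification}

A \emph{loose guard} for a nonempty tuple $\vu$ is a conjunction $\gamma$ of atoms, possibly equations, in which every variable of $\vu$ occurs and shares an atom with every variable of $\gamma$. LGF formulas are built from atoms by Boolean connectives and by forming $\exists\vu.\,\gamma\wedge\psi$ and $\forall\vu.\,\gamma\rightarrow\psi$, where $\gamma$ is a loose guard for $\vu$ containing all free variables of $\psi$. In GF, which is due to Andr\'eka, N\'emeti, and van Benthem~\cite{ANB}, guards are single atoms.

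\begin{definition}[SLGF, SGF]
SLGF and SGF are defined like LGF and GF, except that $\psi$ may have free variables that are missing from $\gamma$. No atom and no guard of $\psi$ may contain both such a variable and a variable of $\vu$.
\end{definition}

\begin{proposition}\label{prop:lgf}
Every SLGF formula is effectively equivalent to an LGF formula, and every SGF formula to a GF formula.
\end{proposition}
\begin{proof}
Push negations inwards, keeping the guards intact, and shift each quantifier together with its guard. The invariant is: \emph{every piece obtained for a subformula $\psi$ is an LGF formula whose free variables occur together in one atom or guard of $\psi$.} It holds for literals and survives $\wedge$ and $\vee$. When $\vu$ is shifted with guard $\gamma$, the atom or guard belonging to a captured piece contains a variable of $\vu$. So all free variables of that piece occur in $\gamma$. The new pieces are therefore LGF formulas, and their free variables occur in $\gamma$. No new guards arise, which settles the case of SGF too.
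\end{proof}

\subsection{Guarded Negation}

The fragment GNFO of B\'ar\'any, ten Cate, and Segoufin~\cite{BCS} is built from atoms, including equations, by $\wedge$, $\vee$, $\exists$, and by forming $A\wedge\neg\psi$ for an atom $A$ that contains all free variables of $\psi$.

\begin{definition}[SGNFO]
SGNFO also permits $A_1\wedge\ldots\wedge A_r\wedge\neg\psi$ with $r\geq1$, provided that the variables of $\psi$ can be partitioned into sets $V_1,\ldots,V_r$, pairwise separated in $\psi$, such that the atom $A_i$ contains all variables of $V_i$ that are free in $\psi$.
\end{definition}

In~\cite{V19} the atom $A_i$ must in addition avoid the other sets $V_j$. Our translation does not need this, and our examples respect it.

\begin{proposition}\label{prop:gnfo}
Every SGNFO formula is effectively equivalent to a GNFO formula.
\end{proposition}
\begin{proof}
Let $G(\psi)$ be the graph joining any two variables that share an atom of $\psi$. We show by induction that \emph{$\psi$ is equivalent to an $\wedge$-$\vee$-combination of GNFO pieces, each having its free variables among those of $\psi$ and within one connected component of $G(\psi)$.} The cases of atoms, $\wedge$, and $\vee$ are immediate. For $\exists v$, shift $v$; the captured pieces, and hence the new ones, have their free variables in the component of $v$.

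For $A_1\wedge\ldots\wedge A_r\wedge\neg\psi$, every component of $G(\psi)$ lies within one $V_i$. So for each piece $\beta$ of $\psi$ some $A_i$ contains all free variables of $\beta$. Push the negation down to the pieces and replace $\neg\beta$ with the piece $A_i\wedge\neg\beta$. This preserves equivalence because $A_1,\ldots,A_r$ are kept as conjuncts. The free variables of the new piece share the atom $A_i$.
\end{proof}

\section{Separateness in Finite-Variable and Fluted Formulas}\label{sec:finvar}

In this section variables may be bound repeatedly. FO$^k$ consists of the formulas with equality over $k$ fixed variables. For Quine's fluted fragment (see~\cite{PST}), fix disjoint sequences of variables $x^i_1,x^i_2,\ldots$, one for each $i\geq1$. The sets $\FL{k}{i}$ are defined by simultaneous induction: $\FL{k}{i}$ contains the non-equational atoms $P(x^i_\ell,\ldots,x^i_k)$, contains $\cQ x^i_{k+1}.\,\psi$ for $\psi\in\FL{k+1}{i}$ and $\cQ\in\{\forall,\exists\}$, and is closed under Boolean connectives. FL is $\FL{0}{1}$.

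\begin{definition}[SFO$^k$, SFL]
A sentence is in SFO$^k$ if its variables can be partitioned into pairwise separated sets $V_1,\ldots,V_r$ of size at most $k$. A sentence without equality is in SFL if every atom has the form $P(x^i_\ell,\ldots,x^i_k)$ and the quantifiers binding these variables are nested in this order.
\end{definition}

\begin{proposition}\label{prop:finvar}
Every SFO$^k$ sentence is effectively equivalent to an FO$^k$ sentence, and every SFL sentence to an FL sentence.
\end{proposition}
\begin{proof}
Pass to negation normal form and shift one variable at a time. The final pieces are sentences.

For SFO$^k$, \emph{every piece has all its variables in one $V_i$}, because the pieces captured by a variable from $V_i$ all belong to that $V_i$. Rename the final pieces so that they use the same $k$ variables.

For SFL, \emph{every piece lies in some $\FL{k}{i}$, and its free variables form a possibly empty segment $x^i_\ell,\ldots,x^i_k$ whose quantifiers are nested in this order}. This holds for literals. When $x^i_k$ is shifted, its quantifier is the innermost one above the captured pieces. So their segments all end in $x^i_k$, and they lie in $\FL{k}{i}$. A new piece then lies in $\FL{k-1}{i}$, and its segment is the longest segment among its constituents with $x^i_k$ removed. At the end, put vacuous quantifiers $\forall x^i_1\ldots x^i_k$ in front of each piece from $\FL{k}{i}$ and rename its variables into the first sequence.
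\end{proof}

Propositions~\ref{prop:bsr}, \ref{prop:gks}, \ref{prop:counter}, \ref{prop:lgf}, \ref{prop:gnfo}, and~\ref{prop:finvar} together prove Theorem~\ref{thm:expr}.

\section{Separateness and Succinctness}

Let $\cA$ be a disjoint union of $N\geq2$ nonempty relational structures, its \emph{components}. We write $\cA-C$ for the result of deleting the component $C$. A sentence \emph{needs all components} if it holds in $\cA$ and fails in every $\cA-C$. We first show that in the target fragments such a sentence has length at least $\frac14\log_2 N$. Then we exhibit short separated sentences that need non-elementarily many components.

\subsection{Deleting a Component}

An assignment \emph{splits} a formula if it sends two of its free variables into different components. A formula is \emph{confined} if it has the same truth value in $\cA$ under all assignments that split it. Atoms, including equations, are confined. So are formulas with at most one free variable, and negations of confined formulas.

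\begin{definition}[Flat formulas]
\emph{Flat} formulas are built from literals by $\wedge$, $\vee$, $\forall$, and by forming \emph{blocks} $\exists\vy.\,\eta$, where $\eta$ is flat and is a Boolean combination of confined subformulas.
\end{definition}

The next proof is a Tarski--Vaught argument. Keeping the components that have a rare property resembles the treatment of kings in~\cite{GKV}.

\begin{lemma}\label{lem:delete}
Let $\exists\vz.\,\chi$ be a sentence of length at most $L$, with flat $\chi$, that needs all components. Then $N\leq L^2\,2^L$. If $\chi$ has no existential quantifiers, then $N\leq|\vz|$.
\end{lemma}
\begin{proof}
Consider a block $\exists\vy.\,\eta$ of $\chi$, where $\eta$ is a Boolean combination of the confined subformulas $\theta_1,\ldots,\theta_r$. A \emph{pattern} for this block is a set $\vy'\subseteq\vy$ together with a truth value for each $\theta_i$ whose free variables all lie in $\vy'$. A component \emph{realizes} the pattern if some assignment of $\vy'$ into the component produces these truth values in $\cA$. The block has at most $2^{|\vy|+r}\leq2^L$ patterns.

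Fix witnesses for $\vz$ and mark their components. For every block and every pattern realized by at most $L$ components, mark those components too. As $|\vz|$ and the number of blocks sum to at most $L$, at most $L^2\,2^L$ components are marked. If there are no blocks, at most $|\vz|$ are marked. It remains to show that every component is marked.

Suppose $C$ is not. We prove along the construction of $\chi$ that a formula true in $\cA$ under an assignment avoiding $C$ is also true in $\cA-C$. For $\chi$ and the fixed witnesses this contradicts the hypothesis. The cases of literals, $\wedge$, $\vee$, and $\forall$ are immediate.

For a block $\exists\vy.\,\eta$, extend the assignment of its free variables to $\vy$ so that $\eta$ holds in $\cA$. Let $\vy'\subseteq\vy$ be the set of variables sent into $C$. If it is empty, apply the induction hypothesis. Otherwise $C$ realizes the pattern that the assignment induces on $\vy'$. Since $C$ is unmarked, more than $L$ components realize this pattern. The assignment involves at most $L$ variables, so it avoids one of these components, say $C'$. Reassign $\vy'$ into $C'$ in accordance with the pattern. Every $\theta_i$ keeps its truth value in $\cA$:
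\begin{itemize}
\item if none of its free variables is in $\vy'$, it is unaffected;
\item if all of them are, its value is prescribed by the pattern;
\item otherwise both assignments split it, and it is confined.
\end{itemize}
So $\eta$ holds in $\cA$ with witnesses outside $C$, and the induction hypothesis applies.
\end{proof}

\begin{lemma}\label{lem:flat}
If a sentence of length $L$ from AF, GKS, GF, LGF, GNFO, or FO$^2$ needs all components, then $N\leq16^L$.
\end{lemma}
\begin{proof}
We bring the sentence into the form $\exists\vz.\,\chi$, with flat $\chi$ and possibly empty $\vz$, while at most doubling its length. Lemma~\ref{lem:delete} then gives $N\leq(2L)^2\,4^L\leq16^L$. For GNFO, first rename bound variables apart and move existential quantifiers outwards across $\wedge$ and $\vee$ as far as possible. In all cases, then pass to negation normal form. The scope of each existential block of $\chi$ is now a Boolean combination of atoms and of negation normal forms of the following formulas, which are confined.
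\begin{itemize}
\item For AF and GKS, nothing else occurs, since we take the leading block as $\vz$.
\item For FO$^2$, where each quantifier is its own block, there are quantified formulas. They have at most one free variable.
\item For GF and LGF, there are guarded quantified formulas. A true guard has all its variables in one component. So under a splitting assignment the existential formulas of this kind are false and the universal ones are true.
\item For GNFO, there are guarded negations $A\wedge\neg\psi$. A splitting assignment falsifies $A$. \qedhere
\end{itemize}
\end{proof}

\subsection{A Forest of Twins}

Fix $m,n\geq1$. For $1\leq k\leq n$ and $S\in\cP^k([m])$ we define a tree whose root has \emph{level} $k$ and \emph{name} $S$. For $k=1$ it is a single node, which satisfies the unary predicate $P_i$ if and only if $i\in S$. For $k>1$ the root has, for every $T\in\cP^{k-1}([m])$, exactly one child with name $T$, which carries a copy of the tree for $T$. This child satisfies the unary predicate $M$ if and only if $T\in S$. The binary predicate $E$ leads from parents to children.

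The components of $\cA$ are two copies, called \emph{twins}, of the tree for each $S\in\cP^n([m])$. Exactly one of their two roots satisfies $M$. The predicate $R$ holds at the roots of the components, and $H_k$ holds at the nodes of level $k$. All other predicates are empty. So $\cA$ is finite, and $N=2\cdot\twoup{n}{m}$.

We compare names in two ways. The first walks down two trees in step:
\begin{align*}
\sigma_1(x_1,y_1) &:= \textstyle\bigwedge_{i=1}^m\bigl(P_i(x_1)\leftrightarrow P_i(y_1)\bigr), \\
\sigma_{k+1}(x_{k+1},y_{k+1}) &:= \forall x_k.\,E(x_{k+1},x_k)\rightarrow \\
 &\qquad \exists y_k.\,E(y_{k+1},y_k)\wedge\bigl(M(x_k)\leftrightarrow M(y_k)\bigr)\wedge\sigma_k(x_k,y_k).
\end{align*}
The second quantifies over children only existentially. It uses an arbitrary node $w_0$ to say which children are to be inspected. With fresh variables at every level, let
\begin{align*}
\rho_1(v_1,\ldots,v_t) &:= \textstyle\bigwedge_{j=1}^t\sigma_1(v_1,v_j), \\
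\rho_{k+1}(v_1,\ldots,v_t) &:= \forall w_0.\,H_k(w_0)\rightarrow\exists w_1\ldots w_t.\,\rho_k(w_0,w_1,\ldots,w_t) \\
 &\qquad \wedge\textstyle\bigwedge_{j=1}^t\Bigl(E(v_j,w_j)\wedge\bigl(M(w_j)\leftrightarrow M(w_1)\bigr)\Bigr).
\end{align*}
Now define
\[ \varphi_{m,n} := \forall x_n.\,R(x_n)\rightarrow\exists y_n.\,R(y_n)\wedge\bigl(M(x_n)\leftrightarrow\neg M(y_n)\bigr)\wedge\sigma_n(x_n,y_n). \]
Let $\varphi'_{m,n}$ be the prenex form of the same sentence with $\rho_n(x_n,y_n)$ in place of $\sigma_n(x_n,y_n)$.

\begin{lemma}\label{lem:twins}
Both $\varphi_{m,n}$ and $\varphi'_{m,n}$ need all components of $\cA$.
\end{lemma}
\begin{proof}
Work in any nonempty union of components. It contains nodes of all names at every level below $n$. We claim that $\sigma_k$ and $\rho_k$ hold of nodes of level $k$ exactly if these nodes have the same name. This is clear for $k=1$. By induction, both $\sigma_{k+1}$ and $\rho_{k+1}$ say that for every $T\in\cP^k([m])$ the children named $T$ agree on $M$. This means that the names of their parents have the same elements. Hence both sentences say that the twin of every tree that is present is present as well.
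\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:succ}]
Both sentences hold in $\cA$ and have the stated lengths, and $\varphi_{m,n}$ uses only $E,M,R,P_1,\ldots,P_m$.

In $\varphi_{m,n}$ the $x$-variables are separated from the $y$-variables. So it is in SGF as written, and its prenex form, with prefix $\forall x_n\exists y_n\ldots\forall x_1\exists y_1$, is in SF. Reducing the indices of the variables modulo~$2$ gives an equivalent SFO$^2$ sentence. For SGNFO, write $\forall v.\,\alpha\rightarrow\beta$ as $\neg\exists v.\,\alpha\wedge\neg\beta$, and put the biconditionals into negation normal form. Every negated subformula then has at most one free $x$-variable and at most one free $y$-variable. Guard it by the equations $v\approx v$ for these variables, using the partition into $x$- and $y$-variables when there are two. Guard the outermost negation by $z\approx z$ under a new quantifier $\exists z$.

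In $\varphi'_{m,n}$ the $E$-atoms arrange the variables into disjoint paths, and all other atoms are unary. The path starting at $y_n$ consists of existential variables; take it as $Y$. Every other path starts with a universal variable and continues with existential variables further to the right; take these paths as the $W_j$. This layout shows that $\varphi'_{m,n}$ is in SAF.

By Lemma~\ref{lem:twins}, $\psi$ needs all $N=2\cdot\twoup{n}{m}$ components. Part~(a) follows from Lemma~\ref{lem:delete}, and part~(c) from Lemma~\ref{lem:flat}.

For~(b), recall that a sentence in Gaifman normal form is a Boolean combination of basic local sentences. Each of these uses quantifiers $\exists v_1\ldots v_t$ to assert that there are $t$ elements, at pairwise distance greater than $2r$, each satisfying a given formula in its $r$-neighborhood. Mark the components of one tuple of witnesses for every basic local sentence of $\psi$ that is true in $\cA$. Deleting a component changes neither the neighborhoods of the remaining elements nor their distances. So after deleting an unmarked component, the true basic local sentences would stay true and the false ones would stay false. Hence all $N$ components are marked, and $\psi$ has length at least $N$.
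\end{proof}

\section{Conclusion}

The translations work because a shifted quantifier keeps only the pieces that mention its variables, and separateness controls what else these pieces contain. The gaps arise because a separated sentence can compare two unconnected trees level by level. In the target fragments of Theorem~\ref{thm:succ}(c), an existential block sees only exponentially many patterns in the components it reaches.

Neither~\cite{V19} nor Theorem~\ref{thm:succ} states a gap between SFL and FL. Fluted subformulas need not be confined, so Lemma~\ref{lem:delete} would have to be adapted to treat that case.

\end{document}
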